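# A Short Proof of the Rounding Bounds for Discrete Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chevaleyre, Koriche and Zucker (2013) state that a fractional minimizer of the empirical hinge loss can be rounded to binary weights at an additive cost of $X_2/(2\gamma)$, and to $k$-sparse binary weights at a cost of $X_\infty\sqrt{k}/\gamma$. Their proof has a known gap, and their algorithm can stall or exceed the sparsity budget. We prove both bounds, with smaller constants, for a corrected deterministic rounding rule. The proof uses one explicit function that equals the empirical risk on binary vectors, stays close to it elsewhere, and is concave whenever at most two weights move.

## 1. Introduction

A linear classifier with weights in $\{0,1\}$ simply adds up a subset of the features. Such a model is easy to interpret, but minimizing its hinge loss on a sample is NP-hard. Chevaleyre et al. (2013) therefore proposed to optimize over fractional weights and round the result.

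Let $\gamma$ be the hinge parameter, $X_p$ the largest $L_p$-norm of a training instance, and $\mathbf c^*$ the best hypothesis of the class on the sample. Their main result (Theorem 8, as announced in their introduction) is that a procedure called *greedy rounding* (GR) finds a binary vector $\mathbf c$ with

$$\mathrm{risk}_m(\mathbf c)\le \mathrm{risk}_m(\mathbf c^*)+\frac{X_2}{2\gamma}, \tag{1}$$

and, when at most $k$ ones are allowed, a vector of that class with

$$\mathrm{risk}_m(\mathbf c)\le \mathrm{risk}_m(\mathbf c^*)+\frac{X_\infty\sqrt k}{\gamma}. \tag{2}$$

Their argument rests on a derandomization lemma (their Lemma 7), according to which one rounded value suits all examples at once. Liu et al. (2022, Appendix B) observed that its proof only supplies a separate value for each example. The lemma is in fact false: Section 4 gives a sample on which GR cannot finish, and another on which it returns more than $k$ ones. Any proof that the promised hypothesis is always found must therefore change the rounding rule.

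The closest earlier arguments control the Euclidean norm of the vector of margin errors. Greedy minimization of this norm is a textbook method (Alon and Spencer, 2008, Chapter 2), which Liu et al. (2022, Theorem 3.1) apply to the logistic loss. Combined with a Lipschitz estimate and the Cauchy–Schwarz inequality, it gives (1), but it does not maintain a budget on the sum of the weights. Rounding one binary digit at a time does maintain the budget (Bansal and Nikolov, 2026, Theorem 1.5 and Corollary 1.6), but gives the error term of (2) multiplied by $1+\sqrt2$. Reaching (2) by this route calls for finer estimates. One is the variance comparison for pivotal sampling (Chauvet, 2017), which gives (2) in expectation. See also Pinasco (2026) on sharp constants for Euclidean rounding with prescribed cardinality.

In this note we work with the loss itself. Write $\max(0,u)=\frac12\big(u+\sqrt{u^2}\big)$ and add a variance term under the square root. The resulting function is concave along the lines used for rounding, so we can round without increasing it. For every $k$, including the unconstrained case $k=n$, this gives a hypothesis with at most $k$ ones such that

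$$\mathrm{risk}_m(\mathbf c)\le \mathrm{risk}_m(\mathbf c^*)+\frac{1}{\sqrt2}\,\min\left\{\frac{X_2}{2\gamma},\ \frac{X_\infty\sqrt k}{\gamma}\right\}.$$

Both (1) and (2) follow. The argument needs no conditional expectations, no tracking of margin errors, and no transfer from a Euclidean bound to the loss. The factor $\frac12$ in front of the square root leaves enough room for the crude inequality $(a+b)^2\le 2a^2+2b^2$ to handle sparsity.

The ingredients are classical. Our function is modeled on the bound $\mathbb E\max(0,Z)\le\frac12\big(\mu+\sqrt{\mu^2+\sigma^2}\big)$ for a variable $Z$ of mean $\mu$ and variance $\sigma^2$ (Scarf, 1958; Gallego and Moon, 1993). Creating concavity with terms $w_j(1-w_j)$ is an old device of integer programming (Raghavachari, 1969). Moving two weights in opposite directions is *pipage rounding* (Ageev and Sviridenko, 2004), and guiding it by a concave pessimistic estimator is the method of Harvey and Olver (2014). Our contribution is the choice of estimator for this problem.

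The whole proof consists of Lemma 1 and Theorem 2, and it invokes none of the results above. Section 3.2 returns to GR, and Section 4 collects the examples. The hardness and Rademacher bounds of Chevaleyre et al. are separate results that we do not revisit.

## 2. Binary Weights and Smoothed Risk

**Notation.** Fix $\gamma>0$, a sample $\{(\mathbf x_i,y_i)\}_{i=1}^m$ in $\mathbb R^n\times\{\pm1\}$, and an integer $k$ with $1\le k\le n$. Put $X_p=\max_i\|\mathbf x_i\|_p$, and let $\mathbf e_j$ be the $j$th unit vector. The empirical hinge risk is

$$\mathrm{risk}_m(\mathbf w)=\frac1{\gamma m}\sum_{i=1}^m\max\big(0,u_i(\mathbf w)\big),\qquad u_i(\mathbf w)=\gamma-y_i\langle\mathbf w,\mathbf x_i\rangle .$$

The fractional and binary hypothesis classes are

$$\mathcal P_k=\{\mathbf w\in[0,1]^n:\|\mathbf w\|_1\le k\},\qquad \mathcal C_k=\mathcal P_k\cap\{0,1\}^n .$$

The unconstrained class is $\mathcal C=\mathcal C_n$. A coordinate is *fractional* if it lies in $(0,1)$.

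For $\mathbf w\in[0,1]^n$, define

$$v_i(\mathbf w)=\sum_{j=1}^n x_{i,j}^2\,w_j(1-w_j)\ \ge 0 .$$

Since $w_j(1-w_j)$ is at most $\frac14$ and at most $w_j$, every $\mathbf w\in\mathcal P_k$ satisfies

$$\sqrt{v_i(\mathbf w)}\le B_k,\qquad\text{where } B_k=\min\big\{X_2/2,\ X_\infty\sqrt k\big\}. \tag{3}$$

For $s\in\{1,2\}$, the *smoothed risk* is the function on $[0,1]^n$ given by

$$\Phi_s(\mathbf w)=\frac1{2\gamma m}\sum_{i=1}^m\Big(u_i(\mathbf w)+\sqrt{u_i(\mathbf w)^2+s\,v_i(\mathbf w)}\Big).$$

The parameter $s$ is the number of weights that will move together.

**Lemma 1.** *For $s\in\{1,2\}$:*

- *(a) $\Phi_s(\mathbf c)=\mathrm{risk}_m(\mathbf c)$ for all $\mathbf c\in\{0,1\}^n$;*
- *(b) $\Phi_s(\mathbf w)\le\mathrm{risk}_m(\mathbf w)+\sqrt s\,B_k/(2\gamma)$ for all $\mathbf w\in\mathcal P_k$;*
- *(c) $\Phi_s$ is concave on every segment in $[0,1]^n$ along which at most $s$ coordinates vary.*

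*Proof.* Recall that $\max(0,u)=\frac12(u+|u|)$. Then (a) holds because $v_i(\mathbf c)=0$, and (b) follows from $\sqrt{u^2+sv}\le|u|+\sqrt{sv}$ and (3).

For (c), write the segment as $\mathbf w+t\mathbf d$, where $\mathbf d$ has at most $s$ nonzero entries. On this segment, $u_i^2+sv_i$ is a nonnegative polynomial in $t$ of degree at most two. Its coefficient of $t^2$ is

$$\Big(\sum_j d_jx_{i,j}\Big)^2-s\sum_j(d_jx_{i,j})^2 .$$

This is zero for $s=1$, and nonpositive for $s=2$ because $(a+b)^2\le2a^2+2b^2$. The polynomial is therefore concave. So is its square root, since $\sqrt{\cdot}$ is concave and increasing. Adding the affine function $u_i$ and summing over $i$ preserves concavity. $\square$

## 3. Rounding Methods

Let $\mathbf w^*$ minimize $\mathrm{risk}_m$ over $\mathcal P_k$, which is a linear program, and let $\mathbf c^*$ minimize it over $\mathcal C_k$. Since $\mathcal C_k\subseteq\mathcal P_k$, we have $\mathrm{risk}_m(\mathbf w^*)\le\mathrm{risk}_m(\mathbf c^*)$. It thus suffices to compare the rounded vector with $\mathbf w^*$.

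### 3.1. Pairwise Rounding

The first algorithm shifts weight between two fractional coordinates until one of them becomes binary. The smoothed risk decides the direction.

---

**Algorithm 1** Pairwise Rounding

Parameters: a sample of size $m$, a budget $k$

1. Set $\mathbf w\leftarrow\mathbf w^*$.
2. While $\mathbf w$ has a fractional coordinate:
   - Set $\mathbf d=\mathbf e_j-\mathbf e_l$ for two fractional coordinates $j\ne l$, or $\mathbf d=\mathbf e_j$ if $j$ is the only one.
   - Move $\mathbf w$ to an endpoint of the segment $(\mathbf w+\mathbb R\mathbf d)\cap[0,1]^n$ with the smaller value of $\Phi_2$.
3. Return $\mathbf c=\mathbf w$.

---

**Theorem 2.** *Algorithm 1 stops after at most $n$ iterations and returns $\mathbf c\in\mathcal C_k$ with*

$$\mathrm{risk}_m(\mathbf c)\le\mathrm{risk}_m(\mathbf w^*)+\frac{B_k}{\sqrt2\,\gamma}.$$

*In particular, it achieves (1) for the class $\mathcal C$ and (2) for the class $\mathcal C_k$.*

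*Proof.* Each iteration makes a fractional coordinate binary and leaves the binary ones unchanged, so there are at most $n$ iterations.

A move along $\mathbf e_j-\mathbf e_l$ preserves $\sum_j w_j$. A move along $\mathbf e_j$ can only come last, and it replaces this sum by its floor or its ceiling. Both are at most the integer $k$, so $\mathbf c\in\mathcal C_k$.

A concave function on a segment attains its minimum at an endpoint. By Lemma 1(c), no iteration increases $\Phi_2$. Parts (a) and (b) now give

$$\mathrm{risk}_m(\mathbf c)=\Phi_2(\mathbf c)\le\Phi_2(\mathbf w^*)\le\mathrm{risk}_m(\mathbf w^*)+\frac{B_k}{\sqrt2\,\gamma}.\qquad\square$$

**Running time.** If the values $u_i$ and $v_i$ are updated after each move, the rounding phase takes $O(mn)$ arithmetic operations and square roots.

For rational input, finite precision suffices. A common denominator of the coordinates of $\mathbf w^*$ serves for all iterates. Assume $X_\infty>0$, since otherwise all hypotheses have the same risk, and evaluate $\Phi_2$ to within $\varepsilon=X_\infty/(16n\gamma)$. Each iteration then increases $\Phi_2$ by at most $2\varepsilon$. As $B_k\ge X_\infty/2$, the total increase is at most $B_k/(4\gamma)$. Since $\frac1{\sqrt2}+\frac14<1$, bounds (1) and (2) are achieved in deterministic polynomial time in the bit model.

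### 3.2. Greedy Rounding

The published GR fixes $c_1,\dots,c_n$ in order and tracks the errors $\theta_{i,j}=\sum_{l\le j}x_{i,l}(c_l-w_l^*)$. A value of $c_j$ is *admissible* if

$$\theta_{i,j}^2\le\theta_{i,j-1}^2+x_{i,j}^2\,w_j^*(1-w_j^*)\qquad\text{for all } i. \tag{4}$$

Among the admissible values, GR takes one that minimizes the risk of the partly rounded vector. For the class $\mathcal C$, Lemma 1 yields a direct repair: drop the test (4) and replace the risk by $\Phi_1$.

---

**Algorithm 2** Smoothed Greedy Rounding

Parameters: a sample of size $m$

1. Compute $\mathbf w^*$ with $k=n$.
2. For $j=1,\dots,n$, choose $c_j\in\operatorname{argmin}_{a\in\{0,1\}}\Phi_1(c_1,\dots,c_{j-1},a,w^*_{j+1},\dots,w^*_n)$.
3. Return $\mathbf c$.

---

**Theorem 3.** *Algorithm 2 returns $\mathbf c\in\mathcal C$ with $\mathrm{risk}_m(\mathbf c)\le\mathrm{risk}_m(\mathbf w^*)+X_2/(4\gamma)$.*

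*Proof.* By Lemma 1(c), no step increases $\Phi_1$. Apply parts (a) and (b) with $s=1$ and $B_n\le X_2/2$. $\square$

Theorem 8 of Chevaleyre et al. can also be read conditionally, as a bound on the output of GR whenever there is one. That reading needs no derandomization lemma. For completeness we include its proof, which is their telescoping argument.

**Proposition 4.** *If the published GR completes all $n$ steps, its output satisfies $\mathrm{risk}_m(\mathbf c)\le\mathrm{risk}_m(\mathbf w^*)+B_k/\gamma$.*

*Proof.* Summing (4) over $j$ gives

$$\langle\mathbf c-\mathbf w^*,\mathbf x_i\rangle^2\le v_i(\mathbf w^*)\qquad\text{for all } i. \tag{5}$$

Hence $u_i(\mathbf c)\le u_i(\mathbf w^*)+B_k$ by (3). Take positive parts, sum over $i$, and divide by $\gamma m$. $\square$

## 4. Examples

The first two samples show why GR has to be modified, and the third shows that Theorem 3 is sharp. Throughout, $\gamma=1$ and all labels are $+1$.

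### 4.1. No Admissible Value

Take the five instances $(2,0)$, $(0,2)$, $(-1,-1)$, $(1,-1)$ and $(-1,1)$. On $[0,1]^2$,

$$5\,\mathrm{risk}_m(\mathbf w)=4+\big|w_1-\tfrac12\big|+\big|w_2-\tfrac12\big| .$$

So $\mathbf w^*=(\frac12,\frac12)$ is the unique minimizer, for both $k=1$ and $k=2$.

If $c_1=c_2$, inequality (5) reads $1\le\frac12$ for the third instance. If $c_1\ne c_2$, it reads $1\le\frac12$ for the fourth. No binary vector satisfies (5), so GR reaches a step with no admissible value, however ties are broken. This refutes Lemma 7 of Chevaleyre et al.

### 4.2. Loss of Sparsity

Take $k=1$ and the instances $(2,0)$ and $(0,2)$. The only point of $\mathcal P_1$ with zero risk is $\mathbf w^*=(\frac12,\frac12)$. At each step, both values satisfy (4) with equality. The value $1$ gives risk $0$ and the value $0$ gives risk $\frac12$. Thus GR returns $(1,1)\notin\mathcal C_1$.

### 4.3. Tightness

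Take $k=n=N+1$ and the instances $(2,0,\dots,0)$ and $(-2,\frac2N,\dots,\frac2N)$, so that $X_2=2\sqrt{1+1/N}$. The vector $(\frac12,1,\dots,1)$ has zero risk. A binary vector has loss $1$ on the first instance if $c_1=0$, and loss at least $1$ on the second if $c_1=1$. Every $\mathbf c\in\mathcal C$ therefore satisfies

$$\mathrm{risk}_m(\mathbf c)-\mathrm{risk}_m(\mathbf w^*)\ge\frac12=\frac{X_2}{4\sqrt{1+1/N}} .$$

Letting $N\to\infty$ shows that the constant $\frac14$ in Theorem 3 is the best possible relative to the fractional optimum.

## References

- A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.
- N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, third edition, 2008.
- N. Bansal and A. Nikolov. *Discrepancy Theory: An Algorithmic and Geometric Perspective*. arXiv:2608.00140, 2026.
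- G. Chauvet. A comparison of pivotal sampling and unequal probability sampling with replacement. *Statistics & Probability Letters*, 121:1–5, 2017.
- Y. Chevaleyre, F. Koriche, and J.-D. Zucker. Rounding methods for discrete linear classification. In *Proceedings of the 30th International Conference on Machine Learning (ICML)*, PMLR 28(1):651–659, 2013.
- G. Gallego and I. Moon. The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, 44(8):825–834, 1993.
- N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2014. arXiv:1307.2274.
- J. Liu, C. Zhong, B. Li, M. Seltzer, and C. Rudin. FasterRisk: Fast and accurate interpretable risk scores. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2022. arXiv:2210.05846.
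- D. Pinasco. Small subset sums in Euclidean space: The sharp constant and its extremal families. arXiv:2611.39059, 2026.
- M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research*, 17(4):680–684, 1969.
- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.
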